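\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{A}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\di}{\,\mathrm{d}}

\title{Optimal integrability in the strong law for almost conditionally identically distributed random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence is $\xi$-almost conditionally identically distributed ($\xi$-a.c.i.d.) if its predictive distributions form a martingale up to a total variation error of at most $\xi_n$ at step $n$. For summable $\xi$, Battiston and Cappello proved a Strong Law of Large Numbers (SLLN) for bounded functions $f$. We determine how far boundedness can be relaxed by conditions on the tails of $f(X_n)$. If $\xi$ may be random, it cannot be relaxed at all: every unbounded integrable law is the common law of the $f(X_n)$ in some counterexample. If $\xi$ is non-random and summable, we give a necessary and sufficient condition for the SLLN to hold for all sequences and functions whose tails are dominated by those of a given integrable variable $Y$. Among non-increasing $\xi$, a first moment suffices exactly when $\xi_n=O(n^{-2})$. For $\xi_n\asymp n^{-a}$ with $1<a<2$, the condition is $Y\in L\log L$. It holds for all non-random summable $\xi$ exactly when $\int_0^\infty\PP(|Y|>t)^{1/2}\di t<\infty$, so a finite variance is not enough. Almost sure convergence of predictive means is characterized in the same setting. All our counterexamples are identically distributed.
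\end{abstract}

\section{Introduction}

Let $X=(X_n)_{n\ge1}$ take values in a Polish space $(E,\mathcal E)$, let $\cG_n=\sigma(X_1,\dots,X_n)$, and let $P_n=\PP(X_{n+1}\in\cdot\mid\cG_n)$ be the $n$-th predictive distribution. Given a non-negative adapted sequence $\xi=(\xi_n)_{n\ge0}$, Battiston and Cappello \cite{bc25,bc26} call $X$ \emph{$\xi$-a.c.i.d.} if
\begin{equation}\label{eq:acid}
\TV\big(\PP(X_{n+2}\in\cdot\mid\cG_n),\,P_n\big)\le\xi_n\qquad\text{a.s., for all }n\ge0.
\end{equation}
The case $\xi=0$ is that of conditionally identically distributed (c.i.d.) sequences \cite{kal88,bpr04}, which include exchangeable ones. If $\sum_n\xi_n<\infty$ a.s., then $P_n$ converges weakly a.s. to a random probability measure $\tilde F$, the directing measure \cite[Theorem 2]{bc26}.

In Bayesian predictive inference \cite{fhw23}, one samples from the posterior law of $\tilde F(f)=\int f\di\tilde F$ by simulating a long trajectory and reporting an empirical or a predictive mean. The two procedures rely on the limits
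\begin{align}
\bar f_n:=\frac1n\sum_{i=1}^nf(X_i)&\to\tilde F(f)\qquad\text{a.s.},\label{eq:slln}\\
P_n(f)&\to\tilde F(f)\qquad\text{a.s.}\label{eq:pm}
\end{align}
For means, variances and most loss functions, $f$ is unbounded. This causes no difficulty for c.i.d. sequences, where both limits hold as soon as $f(X_1)$ is integrable \cite{bpr04}.

Less is known outside the c.i.d. class. Theorem 1 of \cite{bc26} gives the SLLN for bounded $f$, and Example 4 there shows that integrability of $f(X_1)$ is not sufficient. In that example $f(X_n)$ has infinite mean for every $n\ge2$, so it leaves open the case in which all the $f(X_n)$ have light tails. The weakenings of the c.i.d. property in \cite{lpr26} are also studied for bounded functions. In \cite[Section 3]{hil26}, \eqref{eq:pm} is derived from the assumption that $f$ is a.s. uniformly integrable under $(P_n)$, and \eqref{eq:slln} is then obtained under a second moment condition through a lemma of \cite{bcpr11}. The assumption is verified there for polynomials and a kernel density rule. We know of no earlier criterion for unbounded $f$ in terms of $\xi$ and the marginal laws. The following special case of Theorem~\ref{thm:random} shows that some care is needed.

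\begin{example}\label{ex:normal}
For every $\varepsilon>0$ there is a real $\xi$-a.c.i.d. sequence, with random $\xi$ satisfying $\sum_n\xi_n\le\varepsilon$, such that each $X_n$ is standard Normal and $\limsup_n|n^{-1}\sum_{i\le n}X_i|=\infty$ a.s.
\end{example}

Any unbounded integrable law can replace the Normal one as the law of $f(X_n)$. Hence, in the generality in which it is stated, the boundedness assumption of \cite[Theorem 1]{bc26} cannot be replaced by any weaker tail condition.

The purpose of this paper is to settle the question for non-random $\xi$, which is the case in the examples of \cite{bc26}. Suppose that the tails of all the $f(X_n)$ are dominated by those of an integrable variable $Y$. We introduce a covering condition on the pair $(\xi,Y)$ and prove that it implies \eqref{eq:slln} (Theorem~\ref{thm:suff}). Whenever it fails, we construct an identically distributed $\xi$-a.c.i.d. sequence, with $f(X_n)$ distributed as $Y$, whose averages diverge a.s. (Theorem~\ref{thm:nec}). A variant of the condition characterizes \eqref{eq:pm}. These results need only summability of $\xi$. Under a monotonicity assumption, the condition reduces to the convergence of two explicit series (Theorem~\ref{thm:series}). The table lists some consequences. Each entry on the right is necessary and sufficient for \eqref{eq:slln} to hold throughout the class on the left.
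\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Non-random parameters & Condition on $Y$\\
\hline
$\xi_n=O(n^{-2})$ & $\E|Y|<\infty$\\
$\xi_n\asymp n^{-2}(\log n)^{c}$, \ $c>0$ & $\E[|Y|\log\log(e+|Y|)]<\infty$\\
$\xi_n\asymp n^{-a}$, \ $1<a<2$ & $\E[|Y|\log(1+|Y|)]<\infty$\\
$\xi_n\asymp n^{-1}(\log n)^{-b}$, \ $b>1$ & $\E|Y|^{1+1/b}<\infty$\\
all summable $\xi$ & $\int_0^\infty\PP(|Y|>t)^{1/2}\di t<\infty$\\
\hline
\end{tabular}
\end{center}
The rate $n^{-2}$ is the one found in \cite{bc26} for the Gaussian rule of \cite{glpr} and for a kernel P\'olya sequence. Among non-increasing $\xi$, it is the exact boundary for a SLLN under a first moment (Corollary~\ref{cor:kolm}). Predictive means can require more than empirical ones: at the same rate, the exact condition for \eqref{eq:pm} is $\E|Y|^{3/2}<\infty$.

Sharp trade-offs between tails and dependence coefficients are known for mixing sequences \cite{rio95}, but $\xi$ is not a mixing coefficient, and our arguments are different. The covering condition is similar in spirit to the chaining criteria for a.e. convergence of orthogonal series \cite{pas10}. Our counterexamples are read off from the dual of a linear program of facility location type \cite{kb77}, which we round by the filtering idea of \cite{lv92}.

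Section~\ref{sec:cover} defines the covering condition, and Section~\ref{sec:suff} proves that it is sufficient. Section~\ref{sec:nec} constructs the counterexamples, and Section~\ref{sec:moments} derives the explicit conditions. Three elementary lemmas and the duality argument are in the Appendix.
\vspace{0.3cm}

\noindent\textbf{Notation}: We write $\E_n=\E(\cdot\mid\cG_n)$, with $\cG_0$ trivial, and $\TV(Q,Q')=\sup_A|Q(A)-Q'(A)|$. For a finite measure $\pi$, $\pi(f)$ is the integral of $f$ and $\|\pi\|$ is the total mass. $\lambda$ is the Lebesgue measure on $(0,1)$, $\I(\cdot)$ an indicator, $\#C$ the cardinality of $C$, and $\mathbb N_0=\{0,1,\dots\}$. For $0<\tau\le\infty$, $f_\tau=\max(-\tau,\min(f,\tau))$. We set $1/0=\infty$, and $\int_a^b=0$ if $b\le a$. Finally, $x_n\asymp y_n$ means $x_n=O(y_n)$ and $y_n=O(x_n)$.

\section{A Covering Condition}\label{sec:cover}

Except in Lemma~\ref{lem:build} and Theorem~\ref{thm:random}, we work under the following assumption.

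\begin{assumption}\label{ass}
The sequence $\xi$ is non-random and summable. The real random variable $Y$ is integrable and unbounded, so that $G(t):=\PP(|Y|>t)$ is strictly positive and $\int_0^\infty G<\infty$.
\end{assumption}

Nothing is lost by the conditions on $Y$. The bounded case is covered by \cite{bc26}, and integrability is needed already for i.i.d. sequences.

\begin{definition}\label{def:dom}
A measurable $f:E\to\mathbb R$ is \emph{dominated by $Y$} along $X$ if $\PP(|f(X_n)|>t)\le G(t)$ for all $n\ge1$ and $t\ge0$. We say that \emph{the SLLN holds for $(\xi,Y)$} if \eqref{eq:slln} holds for every $\xi$-a.c.i.d. sequence on a Polish space and every $f$ dominated by $Y$ along it. We say that \emph{predictive means converge for $(\xi,Y)$} if the same is true of \eqref{eq:pm}.
\end{definition}

To treat both properties together, we divide time into blocks $I_k$ with truncation levels $\tau_k$, $k\ge0$, in one of two ways:
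\begin{align*}
&\text{\emph{empirical scheme}:}&& I_k=\{2^k-1,\dots,2^{k+1}-2\},&&\tau_k=2^k;\\
&\text{\emph{predictive scheme}:}&& I_k=\{k\},&&\tau_k=\infty.
\end{align*}
In either scheme, let
\[
d_k=\sum_{n\in I_k}\xi_n,\qquad R_k=\sum_{l\ge k}d_l,\qquad
D(k,l)=\begin{cases}0,&l=k,\\ d_k+\dots+d_l,&k<l<\infty,\\ R_k,&l=\infty.\end{cases}
\]
For $C\subset\mathbb N_0$, let $c_k(C)$ be the smallest element of $C\cup\{\infty\}$ that is at least $k$, and put
\[
\rho_k(C)=D\big(k,c_k(C)\big).
\]
Then $\rho_k(C)=0$ if $k\in C$, and $d_k\le\rho_k(C)\le R_k$ otherwise. Since $D(k,l)\uparrow R_k$ as $l\uparrow\infty$, the map $C\mapsto\rho_k(C)$ is non-increasing, and it is continuous under pointwise convergence of indicators.

\begin{definition}[Covering condition]\label{def:cover}
The pair $(\xi,Y)$ satisfies the \emph{covering condition} in a given scheme if, for every $\delta>0$, there are finite sets $C_t\subset\mathbb N_0$, $t\ge0$, with $\{t:k\in C_t\}$ Borel for each $k$, such that
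\begin{equation}\label{eq:cover}
\int_0^\infty\#C_t\;G(t)\di t<\infty
\qquad\text{and}\qquad
\limsup_{k\to\infty}\int_0^{\tau_k}\rho_k(C_t)\di t\le\delta.
\end{equation}
\end{definition}

One may think of $C_t$ as the blocks at which the predictive mass of $\{|f|>t\}$ is inspected. Each inspection has expected cost at most $G(t)$. The quantity $\rho_k(C_t)$ bounds the mass that the drift in \eqref{eq:acid} can remove between block $k$ and the next inspection.

The condition depends on $\xi$ only through the order of magnitude of $d_k$: if it holds for $(d'_k)$ and $d_k=O(d'_k)$ as $k\to\infty$, then it holds for $(d_k)$. For c.i.d. sequences it holds with $C_t=\emptyset$, so the next theorem contains the SLLN of \cite{bpr04}.

\section{SLLN and convergence of predictive means}\label{sec:suff}

Set $P_\infty=\tilde F$, which is measurable with respect to $\cG_\infty=\sigma(X_1,X_2,\dots)$. For $0\le n\le m\le\infty$ and measurable $g:E\to[0,1]$,
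\begin{equation}\label{eq:drift}
|\E_nP_m(g)-P_n(g)|\le\sum_{n\le i<m}\xi_i\qquad\text{a.s.}
\end{equation}
For finite $m$ this follows from \eqref{eq:acid} and the tower property, and for $m=\infty$ from \cite[Lemma 1]{bc26}. By L\'evy's upward theorem, \eqref{eq:drift} implies that
\begin{equation}\label{eq:bounded}
P_n(g)\to\tilde F(g)\quad\text{a.s., for each bounded measurable }g.
\end{equation}

\begin{theorem}\label{thm:suff}
Assume A\ref{ass}. If the covering condition holds in the empirical scheme, then the SLLN holds for $(\xi,Y)$. If it holds in the predictive scheme, then predictive means converge for $(\xi,Y)$. In both cases the convergence also holds in $L^1$.
\end{theorem}

\begin{proof}
Let $X$ be $\xi$-a.c.i.d. and $f$ be dominated by $Y$. Define
\[
A_k(t)=\frac1{\#I_k}\sum_{n\in I_k}P_n(|f|>t),\qquad A_\infty(t)=\tilde F(|f|>t),\qquad U_k(T)=\int_T^{\tau_k}A_k(t)\di t.
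\]
We have $\E A_k(t)\le G(t)$ for finite $k$, and also for $k=\infty$ by \eqref{eq:bounded}. In particular, $\tilde F(|f|)<\infty$ a.s. We first show that, in either scheme,
\begin{equation}\label{eq:ui}
\lim_{T\to\infty}\limsup_{k\to\infty}U_k(T)=0\qquad\text{a.s.}
\end{equation}
Fix $\delta>0$, take $(C_t)$ as in \eqref{eq:cover}, and let
\[
Z_T=\int_T^\infty\sum_{l\in C_t\cup\{\infty\}}A_l(t)\di t.
\]
This variable is $\cG_\infty$-measurable and $\E Z_T\le\int_T^\infty(\#C_t+1)G(t)\di t$. Hence it is integrable, and $Z_T\downarrow0$ a.s. as $T\uparrow\infty$.

The levels $t$ with $k\in C_t$ contribute at most $Z_T$ to $U_k(T)$. If $k\notin C_t$, then $c=c_k(C_t)>k$. Averaging \eqref{eq:drift} over $m\in I_c$, or taking $m=\infty$ when $c=\infty$, we get for each $n\in I_k$
\[
P_n(|f|>t)\le\E_nA_{c}(t)+\rho_k(C_t)\qquad\text{a.s.}
\]
We integrate this inequality over the non-random set of such $t$ in $[T,\tau_k]$. This is justified by testing against events of $\cG_n$ and using Tonelli's theorem. Averaging over $n\in I_k$ then gives
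\[
U_k(T)\le Z_T+\max_{n\in I_k}\E_nZ_T+\int_0^{\tau_k}\rho_k(C_t)\di t\qquad\text{a.s.}
\]
Since $\E_nZ_T\to Z_T$ a.s., it follows that $\limsup_kU_k(T)\le2Z_T+\delta$. Letting $T\to\infty$ and then $\delta\to0$ along sequences proves \eqref{eq:ui}.

In the predictive scheme, $|P_n(f)-P_n(f_T)|\le U_n(T)$. Also $P_n(f_T)\to\tilde F(f_T)$ by \eqref{eq:bounded}, and $\tilde F(f_T)\to\tilde F(f)$ as $T\to\infty$. Thus \eqref{eq:ui} gives \eqref{eq:pm}.

In the empirical scheme, put $\tau(n)=2^k$ for $n\in I_k$. If $2^k\ge T$, then
\[
\sum_{n\in I_k}|P_n(f_{\tau(n)})-P_n(f_T)|\le2^kU_k(T).
\]
The blocks that meet $\{0,\dots,N-1\}$ have total length at most $2N$. Therefore
\[
\limsup_{N\to\infty}\Big|\frac1N\sum_{n<N}P_n(f_{\tau(n)})-\tilde F(f_T)\Big|\le2\limsup_kU_k(T).
\]
Letting $T\to\infty$ and applying Lemma~\ref{lem:trunc} gives \eqref{eq:slln}.

Finally, $(f(X_n))$ is uniformly integrable, and hence so are $(\bar f_n)$ and $(P_n(f))$. This gives convergence in $L^1$.
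\end{proof}

\section{Identically Distributed Counterexamples}\label{sec:nec}

The counterexamples exploit the fact that \eqref{eq:acid} restricts the drift of $P_n$ but not its jumps. With a small probability $q_k$, the predictive distribution jumps so as to put extra mass on large values of $|f|$. This mass is kept during block $I_{k-1}$ and then removed by the drift. On the trajectories without a jump, a compensating change keeps the marginal law fixed.

The next lemma carries this out in either scheme. For $k\ge2$, write $s_k=\min I_{k-1}$.

\begin{lemma}\label{lem:build}
Let $0=n_0<n_1<\cdots$ be integers. For each $m\ge1$, let $S_m$ be a finite set of integers $k\ge2$ with $n_{m-1}<s_k<n_m$, and let $q_k>0$ satisfy $\sum_{k\in S_m}q_k=1/2$. For $k\in S_m$, let $\pi_{k,0}\ge\pi_{k,1}\ge\cdots$ be non-random measures on $(0,1)$, absolutely continuous with respect to $\lambda$, with $\pi_{k,n_m}=0$. Assume that $\theta_m:=\max_{k\in S_m}\|\pi_{k,0}\|\le1$ and
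\begin{equation}\label{eq:load}
\sum_{k\in S_m:\,s_k\le n}q_k\,\pi_{k,n}\le\lambda/2\qquad\text{for all }m,n.
\end{equation}
Then there are a sequence $X$ on $(0,1)$, with every $X_n$ of law $\lambda$, and independent variables $\kappa_m\in S_m\cup\{\infty\}$, with $\PP(\kappa_m=k)=q_k$ for $k\in S_m$, such that for $n_{m-1}\le n<n_m$:
\begin{enumerate}
\item[(a)] if $\kappa_m=k<\infty$ and $n\ge s_k$, then $P_n=(1-\|\pi_{k,n}\|)\lambda+\pi_{k,n}$;
\item[(b)] $\TV(P_n,\lambda)\le\theta_m$, and $P_n=\lambda$ if $n<\min_{k\in S_m}s_k$.
\end{enumerate}
Moreover, $X$ is $\xi'$-a.c.i.d. for an adapted sequence $\xi'$ satisfying
\begin{equation}\label{eq:xiprime}
\xi'_n\le\max_{k\in S_m}\|\pi_{k,n}-\pi_{k,n+1}\|\quad(n_{m-1}\le n<n_m),\qquad\sum_{n=n_{m-1}}^{n_m-1}\xi'_n\le2\theta_m.
\end{equation}
\end{lemma}

\begin{proof}
Let $V_1,V_2,\dots$ be i.i.d. with law $\lambda$, and let $\cF_n=\sigma(V_1,\dots,V_n)$. Define $\kappa_m$ as the smallest $k\in S_m$ for which
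\[
V_{s_k}\le q_k\Big/\Big(1-\sum_{j\in S_m,\,j<k}q_j\Big),
\]
and as $\infty$ if there is none. The $\kappa_m$ are independent and have the required laws, with $\PP(\kappa_m=\infty)=1/2$. For $k\in S_m$, consider the centred martingale
\[
M_{k,n}=\E\big[\I(\kappa_m=k)-2q_k\I(\kappa_m=\infty)\mid\cF_n\big].
\]
Let $W_{m,n}\in\cF_n$ be the event that $\kappa_m\notin\{j\in S_m:s_j\le n\}$. It has probability at least $1/2$. Outside $W_{m,n}$, the value of $\kappa_m$ is known at time $n$. On $W_{m,n}$, its conditional law given $\cF_n$ is its law given $W_{m,n}$. Hence $M_{k,n}=0$ for $n<s_k$, and
\[
M_{k,n}=\I(\kappa_m=k)-q_k\,\I(W_{m,n})/\PP(W_{m,n})\qquad\text{for }n\ge s_k.
\]
In particular,
\begin{equation}\label{eq:Mbounds}
\sum_{k\in S_m}|M_{k,n}|\le1,\qquad\sum_{k\in S_m}\sup_n|M_{k,n}|\le2.
\end{equation}
Put $\sigma_{k,n}=\pi_{k,n}-\|\pi_{k,n}\|\lambda$ and
\[
\Lambda_n=\lambda+\sum_m\sum_{k\in S_m}M_{k,n}\,\sigma_{k,n}.
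\]
If $n_{m-1}\le n\le n_m$, only the terms with $k\in S_m$ can be non-zero. The total mass of $\Lambda_n$ is one. Outside $W_{m,n}$, $\Lambda_n$ is the measure in (a). On $W_{m,n}$, \eqref{eq:load} gives $\Lambda_n\ge\lambda-2\sum_{k\in S_m:s_k\le n}q_k\pi_{k,n}\ge0$. So $\Lambda_n$ is an $\cF_n$-measurable probability measure without atoms.

Let $X_{n+1}$ be the quantile of $\Lambda_n$ of order $V_{n+1}$. Then $V_{n+1}=\Lambda_n((0,X_{n+1}])$, so by induction $\cG_n=\cF_n$ and $P_n=\Lambda_n$. Since $\E M_{k,n}=0$, each $X_n$ has law $\lambda$. Statement (a) has been checked, and (b) follows from the formulas for $M_{k,n}$ and \eqref{eq:Mbounds}.

Finally, for $n_{m-1}\le n<n_m$, the martingale property gives
\[
\E_nP_{n+1}-P_n=\sum_{k\in S_m}M_{k,n}(\sigma_{k,n+1}-\sigma_{k,n}).
\]
For any measure $\pi$ and Borel set $A$, both $\pi(A)$ and $\|\pi\|\lambda(A)$ lie in $[0,\|\pi\|]$. Applying this to $\pi=\pi_{k,n}-\pi_{k,n+1}$ shows that \eqref{eq:acid} holds with $\xi'_n=\sum_{k\in S_m}|M_{k,n}|\,\|\pi_{k,n}-\pi_{k,n+1}\|$. The bounds \eqref{eq:xiprime} follow from \eqref{eq:Mbounds}.
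\end{proof}

By the second Borel--Cantelli lemma, a.s. $\kappa_m<\infty$ for infinitely many $m$. In the rest of the section, $f$ is any Borel function on $(0,1)$ whose law under $\lambda$ is that of $Y$, for instance the quantile function of $Y$. We begin with random parameters, for which the extra mass can be removed in a single step.

\begin{theorem}\label{thm:random}
Let $Y$ be integrable and unbounded, and let $\varepsilon>0$. There is a sequence $X$ on $(0,1)$, with every $X_n$ of law $\lambda$, that is $\xi$-a.c.i.d. for an adapted $\xi$ with $\sum_n\xi_n\le\varepsilon$, and such that
\[
\limsup_n|\bar f_n|=\limsup_n|P_n(f)|=\infty\qquad\text{a.s.}
\]
\end{theorem}

\begin{proof}
We may assume that $\varepsilon\le1$ and, changing signs if necessary, that $Y$ is unbounded above. We use the empirical scheme. Let $\theta_m=\varepsilon2^{-m-1}$ and $H_m=\{f\ge m/\theta_m\}$, so that $\lambda(H_m)>0$.

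Given $n_{m-1}$, let $S_m$ be a finite set of at least $1/\lambda(H_m)$ integers $k\ge2$, all so large that $s_k>n_{m-1}$ and $\tau_{k-1}\ge m/\theta_m$. Let $q_k=1/(2\#S_m)$. Let $\pi_{k,n}=\theta_m\lambda(\cdot\mid H_m)$ for $n<\min I_k$, and $\pi_{k,n}=0$ otherwise. Take $n_m=\max_{k\in S_m}\min I_k$.

The sum in \eqref{eq:load} has at most one non-zero term, and that term is at most $\lambda/2$. Lemma~\ref{lem:build} thus gives a sequence with $\sum_n\xi'_n\le2\sum_m\theta_m=\varepsilon$. If $\kappa_m=k<\infty$ and $n\in I_{k-1}$, then by (a) both $P_n(f)$ and $P_n(f_{\tau_{k-1}})$ are at least $m-\E|Y|$. This happens for infinitely many $m$. Hence $(P_n(f))$ is a.s. unbounded, and so is $(\bar f_n)$ by Lemma~\ref{lem:trunc}.
\end{proof}

If $f$ is the standard Normal quantile function, which is a bijection, then $(f(X_n))$ is the sequence announced in Example~\ref{ex:normal}.

When $\xi$ is prescribed and non-random, the extra mass has to be removed gradually. Jumps at different times then compete for the same tail of $Y$ in \eqref{eq:load}. The next lemma turns a failure of the covering condition into a feasible allocation. For $i\ge0$, let
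\[
t_i=\min\{t\ge0:G(t)\le2^{-i}\},\qquad\text{and}\qquad a_i=t_i-t_{i-1}\quad(i\ge1).
\]
Then $t_0=0$, $t_i\uparrow\infty$ and $\lambda(|f|>t_i)\le2^{-i}\le\lambda(|f|\ge t_i)$. As $\lambda$ has no atoms, we can choose decreasing Borel sets $H_i$ with $\lambda(H_i)=2^{-i}$ and $\{|f|>t_i\}\subset H_i\subset\{|f|\ge t_i\}$. The sets $B_i=H_i\setminus H_{i+1}$ are disjoint, and
\begin{equation}\label{eq:cells}
\lambda(B_i)=2^{-i-1},\qquad|f|\ge t_i\text{ on }B_i,\qquad\text{so that}\qquad\sum_i2^{-i}t_i\le2\E|Y|.
\end{equation}

\begin{lemma}\label{lem:dual}
Assume A\ref{ass}, and suppose that the covering condition fails in a given scheme. Then there is $\eta>0$ with the following property. For every $K$, there are a finite set $S$ of integers $k\ge K$, weights $q_k>0$ with $\sum_{k\in S}q_k=1/2$, and numbers $\epsilon_{k,i}\in[0,R_k)$ for $k\in S$, $i\ge1$, only finitely many of them non-zero, such that $\epsilon_{k,i}=0$ if $t_i>\tau_k$, and
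\begin{align}
\sum_{i\ge1}a_i\,\epsilon_{k,i}&=\eta&&\text{for all }k\in S,\label{eq:gain}\\
\sum_{k\in S:\,k\le l}q_k\big(\epsilon_{k,i}-D(k,l)\big)_+&\le2^{-i}/12&&\text{for all }i\ge1,\ l\ge0.\label{eq:pack}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:dual}.

\begin{theorem}\label{thm:nec}
Assume A\ref{ass}, and suppose that the covering condition fails in one of the two schemes. Then there is a $\xi$-a.c.i.d. sequence $X$ on $(0,1)$, with every $X_n$ of law $\lambda$ and with $\tilde F=\lambda$, such that a.s. $(P_n(f))$ does not converge. If the condition fails in the empirical scheme, $X$ can be chosen so that, in addition, a.s. $(\bar f_n)$ does not converge.
\end{theorem}

\begin{proof}
Take $K\ge2$ and the objects given by Lemma~\ref{lem:dual}. Let $\lambda_i=\lambda(\cdot\mid B_i)$ and $\bar\epsilon_{k,i}=\max_{j\ge i}\epsilon_{k,j}$. For $k\in S$ and $u\ge0$, define the measure
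\[
\Pi_{k,u}=\sum_{i\ge1}\big[(\bar\epsilon_{k,i}-u)_+-(\bar\epsilon_{k,i+1}-u)_+\big]\lambda_i.
\]
The coefficient of $\lambda_i$ is the length of $(\bar\epsilon_{k,i+1},\bar\epsilon_{k,i}]\cap(u,\infty)$. It is non-increasing in $u$, and it vanishes unless $\bar\epsilon_{k,i}=\epsilon_{k,i}>0$. Therefore
\begin{equation}\label{eq:Pi}
\|\Pi_{k,u}\|=(\bar\epsilon_{k,1}-u)_+,\qquad\Pi_{k,u}\le\sum_{i\ge1}(\epsilon_{k,i}-u)_+\,\lambda_i.
\end{equation}
Only indices with $t_i\le\tau_k$ occur. By \eqref{eq:cells}, summation by parts and \eqref{eq:gain},
\[
\Pi_{k,0}(|f_{\tau_k}|)\ge\sum_i(\bar\epsilon_{k,i}-\bar\epsilon_{k,i+1})t_i=\sum_ia_i\bar\epsilon_{k,i}\ge\eta.
\]
Since $|f_{\tau_k}|\le2|f_{\tau_{k-1}}|$, one of the sets $\{f\ge0\}$ and $\{f<0\}$, which we call $O_k$, satisfies $\int_{O_k}|f_{\tau_{k-1}}|\di\Pi_{k,0}\ge\eta/4$. Put
\[
u(k,n)=\sum_{\min I_k\le j<n}\xi_j,\qquad\pi_{k,n}=\Pi_{k,u(k,n)}(\,\cdot\cap O_k).
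\]
These measures decrease in $n$, and they equal $\pi_{k,0}$ for $n\le\min I_k$. They vanish for large $n$, because $u(k,n)\uparrow R_k>\bar\epsilon_{k,1}$. Furthermore,
\begin{equation}\label{eq:piprops}
\|\pi_{k,0}\|\le R_K,\qquad\|\pi_{k,n}-\pi_{k,n+1}\|\le\xi_n,\qquad|\pi_{k,0}(f)|\ge|\pi_{k,0}(f_{\tau_{k-1}})|\ge\eta/4.
\end{equation}

Next, we check \eqref{eq:load}. Let $n\in I_l$, so that $s_k\le n$ means $k\le l+1$. If $k\le l-1$, then $u(k,n)\ge d_k+\dots+d_{l-1}\ge D(k,l-1)$. If $k\in\{l,l+1\}$, then \eqref{eq:pack}, applied with $k$ in place of $l$, gives $q_k\epsilon_{k,i}\le2^{-i}/12$. By \eqref{eq:pack} and \eqref{eq:Pi},
\[
\sum_{k\in S:\,s_k\le n}q_k\pi_{k,n}\le\sum_{i\ge1}3\cdot\frac{2^{-i}}{12}\,\lambda_i=\frac12\sum_{i\ge1}\lambda(\,\cdot\cap B_i)\le\frac\lambda2.
\]

We now repeat this construction. Given $n_{m-1}$, choose $K_m\ge2$ with $\min I_{K_m-2}\ge n_{m-1}$ and $R_{K_m}\le1/m$. Let $S_m$, $q_k$ and $\pi_{k,n}$ be as above with $K=K_m$. Choose $n_m$ such that $\pi_{k,n_m}=0$ for all $k\in S_m$; necessarily $n_m>\min I_k$ for these $k$. Let $X$ be the sequence given by Lemma~\ref{lem:build}. It is $\xi$-a.c.i.d. by \eqref{eq:xiprime} and \eqref{eq:piprops}. By (b), $\tilde F=\lambda$, and $P_n=\lambda$ throughout each block $I_{K_m-2}$.

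On the other hand, suppose that $\kappa_m=k<\infty$. By (a) and \eqref{eq:piprops}, $P_n$ is constant on $I_{k-1}$, and on this block
\[
|P_n(g)-\lambda(g)|\ge\frac\eta4-\frac{\E|Y|}m\qquad\text{for }g=f\text{ and }g=f_{\tau_{k-1}}.
\]
This happens a.s. for infinitely many $m$, so $(P_n(f))$ does not converge. In the empirical scheme, $\lambda(f_{\tau_k})\to\lambda(f)$, so the block averages of $P_n(f_{\tau(n)})$ do not converge either. By Lemma~\ref{lem:trunc}, neither does $(\bar f_n)$.
\end{proof}

Theorems~\ref{thm:suff} and \ref{thm:nec} together give the characterization.

\begin{corollary}\label{cor:iff}
Under A\ref{ass}, the SLLN holds for $(\xi,Y)$ if and only if the covering condition holds in the empirical scheme. Predictive means converge for $(\xi,Y)$ if and only if it holds in the predictive scheme.
\end{corollary}

For non-random $\xi$, conditioning \eqref{eq:acid} on $f(X_1),\dots,f(X_n)$ shows that $(f(X_n))$ is $\xi$-a.c.i.d. in its own natural filtration. Hence the criterion for the SLLN is unchanged if one considers only real sequences whose terms all have the law of $Y$, with $f(x)=x$.

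\section{Moment conditions for $\xi$-a.c.i.d. sequences}\label{sec:moments}

We now make the covering condition explicit. In either scheme, let
\[
\ell_k=\min(\tau_k,1/d_k),\qquad J_k(r)=\int_{r/R_k}^{\ell_k}\sqrt{G(t)}\di t\quad(r>0),
\]
and consider the two series
\[
\Sigma_1=\sum_{k\ge0}\int_{1/d_k}^{\tau_k}G(t)\di t,\qquad\Sigma_2=\sum_{k\ge0}d_k\,J_k(1)^2.
\]
In terms of Section~\ref{sec:nec}, the first accounts for extra mass that can be removed within one block, and the second for mass whose removal takes many blocks. We shall use the following elementary fact. If $g\ge0$ is non-increasing and integrable on $[0,v]$, and $B\subset[0,v]$ has a complement in $[0,v]$ of measure at most $u$, then
\begin{equation}\label{eq:rearr}
\int_Bg\ge\int_u^vg.
\end{equation}

\begin{theorem}\label{thm:series}
Assume A\ref{ass} and fix a scheme. The covering condition implies $\Sigma_1<\infty$. If $d_k$ is positive for all $k$ and non-increasing for large $k$, then the covering condition holds if and only if $\Sigma_1<\infty$ and $\Sigma_2<\infty$.
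\end{theorem}

\begin{proof}
``Only if'' part. Take $(C_t)$ as in \eqref{eq:cover} with $\delta=1/2$, and choose $K$ such that
\begin{equation}\label{eq:one}
\int_0^{\tau_k}\rho_k(C_t)\di t\le1\qquad\text{for }k\ge K.
\end{equation}
For these $k$, the set $\{t\le\tau_k:k\notin C_t\}$ has measure at most $1/d_k$. By \eqref{eq:rearr},
\[
\int_{1/d_k}^{\tau_k}G\le\int_0^\infty\I(k\in C_t)G(t)\di t.
\]
Summing over $k\ge K$ gives $\Sigma_1<\infty$.

From now on we assume that $(d_k)$ is positive and non-increasing. This is no restriction, since changing finitely many terms affects neither the covering condition nor the convergence of the series. Then $\ell_k\uparrow\infty$.

For $0<u\le R_K$, let $k(u)$ be the index with $R_{k(u)+1}<u\le R_{k(u)}$. Let $\Gamma_t=\{0\}\cup\{R_{c+1}:c\in C_t\}$, and let $h(u,t)$ be the distance from $u$ to the largest point of $\Gamma_t$ strictly below $u$. With $k=k(u)$, $c=c_k(C_t)$ and $R_\infty=0$, we have $h(u,t)\le R_k-R_{c+1}\le\rho_k(C_t)+d_k$. So \eqref{eq:one} gives
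\[
\int_0^{\ell_{k(u)}}h(u,t)\di t\le2.
\]
For $0<s\le R_K$, let $N=N(s,t)$ be the number of points of $\Gamma_t$ in $(s/2,s)$. They cut this interval into $N+1$ pieces, and the integral of $h(\cdot,t)$ over a piece of length $x$ is at least $x^2/2$. By convexity, $\int_{s/2}^sh(u,t)\di u\ge s^2/(8(N+1))$. Since $\ell_{k(u)}\ge\ell_{k(s)}$ for $u\le s$, Tonelli's theorem yields
\[
\int_0^{\ell_{k(s)}}\frac{\di t}{N(s,t)+1}\le\frac8s.
\]
In particular, the complement of $B=\{t\le\ell_{k(s)}:N(s,t)\ge1\}$ in $[0,\ell_{k(s)}]$ has measure at most $8/s$. By \eqref{eq:rearr} and the Cauchy--Schwarz inequality,
\[
\Big(\int_{8/s}^{\ell_{k(s)}}\sqrt G\Big)^2\le\Big(\int_B\sqrt G\Big)^2\le\frac8s\int_B(N+1)G\le\frac{16}s\int_0^\infty N(s,t)G(t)\di t.
\]
We integrate over $s\in(0,R_K]$. On the right, each positive point of $\Gamma_t$ contributes at most $\log2$ to $\int N(s,t)s^{-1}\di s$. On the left, for $R_k-d_k/2<s\le R_k$ we have $k(s)=k$ and $8/s\le16/R_k$. Hence
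\[
\frac12\sum_{k\ge K}d_kJ_k(16)^2\le16\log2\int_0^\infty\#C_t\;G(t)\di t<\infty,
\]
and $\Sigma_2<\infty$ by Lemma~\ref{lem:shift}.

``If'' part. Fix $\delta>0$ and define
\[
w_k(t)=\I(\ell_k<t\le\tau_k)+\frac{d_kJ_k(\delta)}{\delta\sqrt{G(t)}}\,\I(\delta/R_k\le t\le\ell_k).
\]
For each $t$, only finitely many of these weights are non-zero. Let $C_t$ be the set obtained from them by Lemma~\ref{lem:round}. By Lemma~\ref{lem:shift},
\[
\int_0^\infty\#C_t\;G(t)\di t\le\sum_k\int_0^\infty w_kG=\Sigma_1+\frac1\delta\sum_kd_kJ_k(\delta)^2<\infty.
\]
If $\ell_k<t\le\tau_k$, then $k\in C_t$ and $\rho_k(C_t)=0$. The levels $t\le2\delta/R_k$ contribute at most $2\delta$ to $\int_0^{\tau_k}\rho_k(C_t)\di t$. For the remaining levels, $2\delta/R_k<t\le\ell_k$, we claim that
\begin{equation}\label{eq:claim}
\rho_k(C_t)\le2z,\qquad\text{where }z=\delta\sqrt{G(t)}\big/J_k(2\delta).
\end{equation}
This is clear if $z\ge R_k/2$. Otherwise, let $m\ge k$ be the first index with $d_k+\dots+d_m\ge z$. For $k\le l\le m$ we have $R_l\ge R_k-z\ge R_k/2$ and $\ell_l\ge\ell_k$. Thus $\delta/R_l\le t\le\ell_l$ and $J_l(\delta)\ge J_k(2\delta)$, so that $w_l(t)\ge d_l/z$. These weights sum to at least one, and so $C_t$ meets $\{k,\dots,m\}$. If $m=k$, then $\rho_k(C_t)=0$. If $m>k$, then $d_m\le d_k<z$, and $\rho_k(C_t)\le D(k,m)\le2z$. This proves \eqref{eq:claim}.

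Integrating \eqref{eq:claim}, we obtain $\int_0^{\tau_k}\rho_k(C_t)\di t\le4\delta$ for every $k$. As $\delta$ is arbitrary, the covering condition holds.
\end{proof}

\begin{corollary}\label{cor:table}
Assume A\ref{ass}.
\begin{enumerate}
\item[(i)] If $\xi_n=O(n^{-2})$, the SLLN holds for $(\xi,Y)$.
\item[(ii)] If $\xi_n\asymp n^{-2}(\log n)^c$ with $c>0$, it holds if and only if $\E[|Y|\log\log(e+|Y|)]<\infty$.
\item[(iii)] If $\xi_n\asymp n^{-a}$ with $1<a<2$, it holds if and only if $\E[|Y|\log(1+|Y|)]<\infty$.
\item[(iv)] If $\xi_n\asymp n^{-1}(\log n)^{-b}$ with $b>1$, it holds if and only if $\E|Y|^{1+1/b}<\infty$.
\item[(v)] If $\xi_n\asymp n^{-b}$ with $b>1$, predictive means converge for $(\xi,Y)$ if and only if $\E|Y|^{1+1/b}<\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
We use the empirical scheme in (i)--(iv) and the predictive scheme in (v). By the remark after Definition~\ref{def:cover}, we may take $d_k$ positive and equal, for large $k$, to
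\[
2^{-k},\qquad k^c2^{-k},\qquad2^{-(a-1)k},\qquad k^{-b},\qquad k^{-b},
\]
respectively. We have
\begin{equation}\label{eq:psi}
\Sigma_1=\int_0^\infty\psi(t)G(t)\di t,\qquad\psi(t):=\#\{k:1/d_k\le t\le\tau_k\}.
\end{equation}
In case (i), $\psi\le1$. As $t\to\infty$, $\psi(t)$ has order $\log\log t$ in (ii), $\log t$ in (iii), and $t^{1/b}$ in (iv) and (v). Thus $\Sigma_1<\infty$ is equivalent to the stated condition. It remains to show that this condition implies $\Sigma_2<\infty$.

In (i)--(iii), $R_k\le rd_k$ for some constant $r$. Then $J_k(r)=0$, and Lemma~\ref{lem:shift} applies. In (iv) and (v), fix $\gamma\in(1/b,1)$. For large $k$, the Cauchy--Schwarz inequality gives
\[
d_kJ_k(1)^2\le d_k\int_0^{1/d_k}t^{-\gamma}\di t\int_1^{1/d_k}t^\gamma G(t)\di t=\frac1{1-\gamma}\int_1^{k^b}(tk^{-b})^\gamma G(t)\di t.
\]
Since $\sum_{k\ge t^{1/b}}(tk^{-b})^\gamma=O(t^{1/b})$ for $t\ge1$, the series $\Sigma_2$ converges when $\E|Y|^{1+1/b}<\infty$.
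\end{proof}

\begin{corollary}\label{cor:kolm}
Let $\xi$ be non-random, summable and non-increasing. The SLLN holds for $(\xi,Y)$ for every integrable $Y$ if and only if $\xi_n=O(n^{-2})$.
\end{corollary}

\begin{proof}
Sufficiency is Corollary~\ref{cor:table}(i). Suppose that $n^2\xi_n$ is unbounded, use the empirical scheme, and set $T_0=1$. For $j\ge1$, take $n$ with $n^2\xi_n\ge2^{2j+5}$. Let $k$ be the largest index with $\max I_k\le n$, so that $2^k>n/4$. Taking $n$ large enough, we can ensure that $T_j:=2^{k-j}\ge2T_{j-1}$.

For $k-j\le l\le k$ and $T_j/2\le t<T_j$, we have $t\le\tau_l$ and
\[
td_l\ge t\,2^l\xi_n\ge2^{2(k-j)-1}\xi_n\ge1.
\]
Hence $\psi\ge j$ on $[T_j/2,T_j)$. Let $Y$ equal $T_j$ with probability $1/(j^2T_j)$, for $j\ge1$, and zero otherwise. Then $Y$ is integrable, while \eqref{eq:psi} gives $\Sigma_1\ge\sum_j1/(2j)=\infty$. The SLLN fails by the first assertion of Theorem~\ref{thm:series} and Corollary~\ref{cor:iff}.
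\end{proof}

The necessity statements concern whole classes of sequences, and a particular predictive rule may behave better. The sufficient conditions apply to any rule whose marginal tails can be bounded, as in the next example.

\begin{example}[Kernel P\'olya sequence]
Consider the rule
\[
P_n=\frac1{n+1}\Big[\mathrm N(0,1)+\sum_{i=1}^n\mathrm N(X_i,e^{-2i})\Big],
\]
which is $\xi$-a.c.i.d. with non-random $\xi_n=O(n^{-2})$ \cite[Example 3]{bc26}. By induction, the law of $X_n$ is a mixture of laws $\mathrm N(0,v)$ with $1\le v\le\sum_{0\le i<n}e^{-2i}$. Let $\sigma^2=(1-e^{-2})^{-1}$ and $Z\sim\mathrm N(0,\sigma^2)$. The density of each component is at most $\sigma$ times that of $Z$, so
\[
\PP(|f(X_n)|>t)\le\min\{1,\sigma\PP(|f(Z)|>t)\}.
\]
By Corollary~\ref{cor:table}, \eqref{eq:slln} holds for every Borel $f$ with $\E|f(Z)|<\infty$, and \eqref{eq:pm} holds if $\E|f(Z)|^{3/2}<\infty$.
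\end{example}

\subsection{Arbitrary summable parameters}

We finally ask which tails are admissible when $\xi$ is non-random but nothing is known about its rate. The answer is the Lorentz space $L_{2,1}$, which also appears in the multiplier central limit theorem \cite{lt86}. It contains $L^p$ for every $p>2$ and is strictly smaller than $L^2$.

\begin{theorem}\label{thm:lorentz}
For an integrable and unbounded $Y$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\int_0^\infty\sqrt{\PP(|Y|>t)}\di t<\infty$;
\item[(ii)] the SLLN holds for $(\xi,Y)$ for every non-random summable $\xi$;
\item[(iii)] predictive means converge for $(\xi,Y)$ for every non-random summable $\xi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i), and fix $\xi$, a scheme and $\delta>0$. Let $z(t)=\delta\sqrt{G(t)}/\int_0^\infty\sqrt G$. Let $C'_t$ be the set obtained by Lemma~\ref{lem:round} from the weights $d_l/z(t)$, and put $C_t=C'_t\cup\{l\ge0:l+1\in C'_t\}$. Then $\#C_t\le2R_0/z(t)$, so the first integral in \eqref{eq:cover} is finite.

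Suppose that $k\notin C_t$, and let $c=c_k(C_t)$. Then $c\notin C'_t$, since otherwise $c-1\ge k$ would belong to $C_t$. So $C'_t$ has no element in $[k,c]$, and Lemma~\ref{lem:round} gives $D(k,c)\le z(t)$. Hence $\int_0^\infty\rho_k(C_t)\di t\le\delta$ for every $k$. Theorem~\ref{thm:suff} now gives (ii) and (iii).

Conversely, suppose that $\int_0^\infty\sqrt G=\infty$. Choose even integers $L_1<L_2<\cdots$ with
\[
\Big(\int_{2^m}^{L_m}\sqrt G\Big)^2\ge2^{m+1}.
\]
Divide $\mathbb N_0$ into consecutive groups of sizes $L_1,L_2,\dots$, and let $d_k=2^{-m}/L_m$ for $k$ in the $m$-th group. This sequence is positive, non-increasing and summable. In the empirical scheme, it corresponds to $\xi_n=2^{-k}d_k$ for $n\in I_k$.

For $k$ in the second half of the $m$-th group, $R_k\ge2^{-m}$ and $\ell_k\ge\min(2^{L_m/2},L_m)=L_m$. So each group contributes at least one to $\Sigma_2$. By Theorems~\ref{thm:series} and \ref{thm:nec}, both (ii) and (iii) fail.
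\end{proof}

In particular, for non-random summable $\xi$, the bound $\sup_n\E|f(X_n)|^p<\infty$ implies \eqref{eq:slln} and \eqref{eq:pm} if $p>2$. It does not if $p=2$, even for identically distributed sequences and regular parameters.

\begin{example}
Let $\xi_n\asymp1/\big(n\log n\,(\log\log n)^{3/2}\big)$ and $G(t)\asymp t^{-2}(\log t)^{-3/2}$, so that $\E Y^2<\infty$. In the empirical scheme we may take $d_k=k^{-1}(\log k)^{-3/2}$ for large $k$. Then $R_k\asymp(\log k)^{-1/2}$ and $J_k(1)\asymp(\log k)^{1/4}$. The terms of $\Sigma_2$ have order $1/(k\log k)$, so the series diverges. Hence there is a real $\xi$-a.c.i.d. sequence, identically distributed and with finite variance, whose sample mean a.s. does not converge.
\end{example}

\appendix

\section{Auxiliary results}

The first lemma is Kolmogorov's truncation argument. It needs no assumption on the dependence of $X$.

\begin{lemma}\label{lem:trunc}
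Let $f$ be dominated by an integrable $Y$ along $X$. In the empirical scheme, let $\tau(n)=2^k$ for $n\in I_k$, and let $z_N=N^{-1}\sum_{n<N}P_n(f_{\tau(n)})$. Then $\bar f_N-z_N\to0$ a.s. Consequently, outside a null set, the block averages $2^{-k}\sum_{n\in I_k}P_n(f_{\tau_k})$ converge if $(\bar f_N)$ converges, and are bounded if $(\bar f_N)$ is bounded.
\end{lemma}

\begin{proof}
Since $\sum_n\PP(|f(X_{n+1})|>\tau(n))\le\sum_k2^kG(2^k)<\infty$, a.s. $f(X_{n+1})=f_{\tau(n)}(X_{n+1})$ for large $n$. Moreover,
\[
\sum_n\frac{\E f_{\tau(n)}(X_{n+1})^2}{(n+1)^2}\le\sum_k2^{-k}\int_0^{2^k}2tG(t)\di t\le4\int_0^\infty G<\infty.
\]
So the martingale with increments $[f_{\tau(n)}(X_{n+1})-P_n(f_{\tau(n)})]/(n+1)$ converges a.s., and Kronecker's lemma gives the first claim. For $k\ge1$, the $k$-th block average equals $(2-2^{-k})z_{2^{k+1}-1}-(1-2^{-k})z_{2^k-1}$, which gives the second.
\end{proof}

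\begin{lemma}\label{lem:round}
Let $w_l\ge0$, $l\ge0$, be summable. There is a set $C\subset\mathbb N_0$, depending measurably on $(w_l)$, such that $\#C\le\sum_lw_l$ and $C$ meets $\{k,\dots,m\}$ whenever $w_k+\dots+w_m\ge1$.
\end{lemma}

\begin{proof}
Let $W_l=\sum_{j\ge l}w_j$ and $C=\{l:\lfloor W_l\rfloor>\lfloor W_{l+1}\rfloor\}$. Then $\#C\le\lfloor W_0\rfloor$. If $W_k-W_{m+1}\ge1$, then $\lfloor W_k\rfloor>\lfloor W_{m+1}\rfloor$, so $C$ meets $\{k,\dots,m\}$.
\end{proof}

\begin{lemma}\label{lem:shift}
Assume A\ref{ass} and $d_k>0$ for all $k$. If $\sum_kd_kJ_k(r)^2$ converges for one $r>0$, it converges for all $r>0$.
\end{lemma}

\begin{proof}
For $0<r<r'$, we have $0\le J_k(r)-J_k(r')\le(r'/R_k)\sqrt{G(r/R_k)}$. For each $j\in\mathbb Z$, the $d_k$ with $2^{-j-1}<R_k\le2^{-j}$ sum to at most $2^{-j}$. Hence
\[
\sum_kd_kR_k^{-2}G(r/R_k)\le4\sum_{j\in\mathbb Z}2^jG(r2^j)\le\frac8r\int_0^\infty G<\infty.\qedhere
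\]
\end{proof}

\section{Additional proofs from Section~\ref{sec:nec}}\label{app:dual}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Choose $\delta>0$ for which no family $(C_t)$ satisfies \eqref{eq:cover}, and put $\eta=\delta/2$. Fix $K$. For $L\ge K$, let
\[
\mathcal J_L=\{(k,i):K\le k\le L,\ 1\le i\le L,\ a_i>0,\ t_i\le\tau_k\}.
\]
Introduce non-negative variables $w_{l,i}$, for $K\le l\le L$ and $1\le i\le L$ with $a_i>0$, and $x_{k,l,i}$, for $(k,i)\in\mathcal J_L$ and $l\in\{k,\dots,L\}\cup\{\infty\}$. Sums below run over the indices for which the variables are defined. Let $v_L$ be the minimum of $\sum_{l,i}a_i2^{-i}w_{l,i}$ subject to
\begin{equation}\label{eq:primal}
\sum_lx_{k,l,i}\ge1,\qquad x_{k,l,i}\le w_{l,i}\quad(l<\infty),\qquad\sum_{i,l}a_iD(k,l)\,x_{k,l,i}\le\eta.
\end{equation}
The first two constraints are imposed for all $(k,i)\in\mathcal J_L$, and the last for $K\le k\le L$. This finite linear program is feasible: take all $w_{l,i}$ and $x_{k,k,i}$ equal to one, and the other variables equal to zero.

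First, we show that $\sup_Lv_L=\infty$. Suppose instead that $v_L\le v<\infty$ for all $L$, and take optimal solutions. Let $C_i^L$ be the set obtained by Lemma~\ref{lem:round} from the weights $(2w_{l,i})_l$, with undefined weights taken to be zero. For $(k,i)\in\mathcal J_L$ and $c=c_k(C_i^L)$,
\[
\sum_{k\le l<c}x_{k,l,i}\le\sum_{k\le l<c}w_{l,i}\le\frac12.
\]
Hence $\sum_{l\ge c}x_{k,l,i}\ge1/2$, and so $\rho_k(C_i^L)\le2\sum_lD(k,l)x_{k,l,i}$. It follows that
\[
\sum_ia_i2^{-i}\#C_i^L\le2v,\qquad\sum_{i:(k,i)\in\mathcal J_L}a_i\,\rho_k(C_i^L)\le\delta\quad(K\le k\le L).
\]
Along a subsequence of $L$, the indicator of each $C_i^L$ converges pointwise to that of a set $C_i^\infty$, which is empty if $a_i=0$. By Fatou's lemma and the continuity of $\rho_k$,
\begin{equation}\label{eq:limitsets}
\sum_ia_i2^{-i}\#C_i^\infty\le2v,\qquad\sum_{i:\,t_i\le\tau_k}a_i\,\rho_k(C_i^\infty)\le\delta\quad(k\ge K).
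\end{equation}
In particular, these sets are finite. For $t_{i-1}\le t<t_i$, define
\[
C_t=C_i^\infty\cup\{k:t\le\tau_k<t_i\}.
\]
The second set is empty in the predictive scheme. On $[t_{i-1},t_i)$ we have $G\le2^{1-i}$, and in both schemes $\sum_{k:\tau_k<t_i}\tau_k\le2t_i$. By \eqref{eq:cells} and \eqref{eq:limitsets},
\[
\int_0^\infty\#C_t\;G(t)\di t\le4v+4\sum_i2^{-i}t_i<\infty.
\]
If $t\le\tau_k$ and $t_{i-1}\le t<t_i$, then either $t_i\le\tau_k$ or $k\in C_t$. Therefore \eqref{eq:limitsets} gives $\int_0^{\tau_k}\rho_k(C_t)\di t\le\delta$ for $k\ge K$. Thus $(C_t)$ satisfies \eqref{eq:cover}, a contradiction.

Next, fix $L$ with $v_L\ge6\eta$. Attach multipliers $a_i\alpha_{k,i}$, $a_i\beta_{k,l,i}$ and $\nu_k$ to the three groups of constraints in \eqref{eq:primal}. By strong duality for finite linear programs, there are non-negative $\alpha,\beta,\nu$ with
\[
\sum_{k,i}a_i\alpha_{k,i}-\eta\sum_k\nu_k=v_L
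\]
and
\[
\sum_k\beta_{k,l,i}\le2^{-i},\qquad\alpha_{k,i}\le\beta_{k,l,i}+\nu_kD(k,l)\quad(k\le l\le L),\qquad\alpha_{k,i}\le\nu_kR_k.
\]
Set $\alpha_{k,i}=0$ outside $\mathcal J_L$. The first two inequalities imply
\begin{equation}\label{eq:dualpack}
\sum_{K\le k\le\min(l,L)}\big(\alpha_{k,i}-\nu_kD(k,l)\big)_+\le2^{-i}
\end{equation}
for all $i$ and $l\le L$. Since $D(k,l)$ is non-decreasing in $l$, \eqref{eq:dualpack} also holds for $l>L$.

Finally, let $p_k=\eta^{-1}\sum_ia_i\alpha_{k,i}$, $S=\{K\le k\le L:p_k>\nu_k\}$ and $p=\sum_{k\in S}p_k$. Then $v_L=\eta\sum_k(p_k-\nu_k)\le\eta p$, so $p\ge6$. For $k\in S$, define
\[
q_k=\frac{p_k}{2p},\qquad\epsilon_{k,i}=\frac{\alpha_{k,i}}{p_k}.
\]
The $q_k$ sum to $1/2$, equation \eqref{eq:gain} holds, and $\epsilon_{k,i}=0$ outside $\mathcal J_L$. For $k\in S$ some $\alpha_{k,i}$ is positive, so $R_k>0$ and $\epsilon_{k,i}\le(\nu_k/p_k)R_k<R_k$ for all $i$. Moreover,
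\[
q_k\big(\epsilon_{k,i}-D(k,l)\big)_+=\frac1{2p}\big(\alpha_{k,i}-p_kD(k,l)\big)_+\le\frac1{12}\big(\alpha_{k,i}-\nu_kD(k,l)\big)_+,
\]
so \eqref{eq:pack} follows from \eqref{eq:dualpack}.
\end{proof}

\end{document}
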